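# How Large Is the Lipschitz Constant of Attention?

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-attention is Lipschitz continuous on sequences of $n$ tokens of norm at most $R$, but the known upper and lower bounds on its Lipschitz constant can differ by a factor exponential in $R^2$. We determine this constant up to a universal factor, for every query-key matrix $A$, every value matrix $V$, every dimension, and all $n$ and $R$. Up to this factor, the sequence length matters only through $\min(n,e^{\Delta R^2})$, where $\Delta=\max_{|x|\le1}(|Ax|-\langle Ax,x\rangle)$. We also find the exact leading constant in the mean-field regime and in the large radius regime. For masked self-attention, we prove the same two-sided estimate when $n\le e^{\Delta R^2}$, and we find the exact exponential rate for unbounded lengths.

## 1 Introduction

Self-attention is the layer through which the tokens of a Transformer interact (Vaswani et al., 2017). Its Lipschitz constant enters robustness certificates and stability estimates for deep Transformers. This constant is infinite on the whole space (Kim et al., 2021), so one restricts the tokens to a ball of radius $R$, as normalization layers do in practice.

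Let $L_n(R)$ be the resulting Lipschitz constant for $n$ tokens, in Frobenius norm, and let $\beta=\|A\|R^2$. The main theorem of Castin, Ablin and Peyré (2024, Theorem 3.3) is
$$L_n(R)\le\sqrt3\,\|V\|\big(\beta^2(4n+1)+n\big)^{1/2}.$$
The best general bounds that we know of are
$$L_n(R)\le\|V\|(1+2\beta)\sqrt n\qquad\text{and}\qquad L_n(R)\le\|V\|(1+3\beta)e^{2\beta}.\tag{1}$$
The first is due to Yudin et al. (2025). The second is Theorem 3.5 of Castin et al. (2024), based on Geshkovski et al. (2023).

The lower bounds of Castin et al. assume $V=I_d$. They involve $\gamma=\max(-\gamma_{\min},\gamma_{\max}/8)$, where $\gamma_{\min}$ and $\gamma_{\max}$ are the extreme real eigenvalues of $A$. They give $\sqrt{n-1}/2$ for $n\le1+e^{2\gamma R^2}$, and $(\gamma/2+o(1))R^2e^{\gamma R^2}$ for $n\sim e^{2\gamma R^2}$. Thus, even for $A=V=I_d$, the growth for long sequences is only located between $e^{R^2/8}$ and $e^{2R^2}$. We close these gaps for all $A$ and $V$.

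### 1.1 Contributions

- We give a formula that equals $L_n(R)$ up to a universal factor, with no assumption on the parameters (Theorem 3.3). A companion upper bound improves both inequalities in (1) (Proposition 3.4).
- We prove that the total attention received by a token is at most $e^{\Delta R^2}$, in every dimension and for every length (Lemma 3.2). This inequality is sharp.
- In the mean-field regime, we show that the $W_p$ Lipschitz constant has order $\|V\|(1+\beta)e^{\Delta R^2/p}$ (Theorem 3.5). For $p=2$ we find its exact asymptotics (Theorem 3.6).
- In the large radius regime, we find the limit of $L_n(R)/(R^2\sqrt n)$ (Theorem 3.7).
- We extend the finite-length results and the exponent $\Delta/2$ to masked self-attention (Section 4).

### 1.2 Related Work

**Regularity of self-attention.** We start from the Jacobian formula used by Kim et al. (2021) and Castin et al. (2024). Our lower bounds build on two of their ideas: a token at the origin (Kim et al.) and clusters of very unequal sizes (Castin et al.). Yudin et al. (2025) give local bounds that depend on the attention matrix, and they bound the norm of that matrix through its column sums. They and Nair (2025) show that softmax is $1/2$-Lipschitz. The extreme case is a tie between two scores, which we also exploit. Emadi (2026) obtains length-independent bounds in a different norm, the maximum over tokens.

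**Attention on measures.** The mean-field formulation is developed by Vuckovic et al. (2020), Sander et al. (2022) and Geshkovski et al. (2023). Cole et al. (2026) study stability for sub-Gaussian inputs. The factor $e^{2\beta}$ in (1) is the worst-case ratio between two values of the attention kernel. We replace this pointwise comparison by an entropy argument.

**Causal masks.** Castin et al. (2024) initiated the Lipschitz analysis of masked self-attention. Huan and Yuan (2026) use Hardy's inequality to prove that a continuum model of causal attention is Lipschitz in $L^2$. We combine the same inequality with a rearrangement and a covering argument to reach the optimal exponent.

### 1.3 Notations

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The singular values of a matrix are $s_1\ge s_2\ge\cdots$, padded with zeros. The closed centered ball of radius $R$ in $\mathbb R^d$ is $B_R$, and $B=B_1$. For $X=(x_1,\dots,x_n)$, we set $\|X\|_p=(\sum_i|x_i|^p)^{1/p}$, so that $p=2$ gives the Frobenius norm. Finally, $t_+=\max(t,0)$, and $\hat q=q/|q|$ for $q\ne0$.

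## 2 Standard, Masked and Mean-Field Self-Attention

Throughout, $A\in\mathbb R^{d\times d}$ and $V\in\mathbb R^{k\times d}$ are arbitrary. In terms of query and key matrices, $A=K^\top Q/\sqrt k$.

**Definition 2.1 (Self-attention).** For $X\in(\mathbb R^d)^n$, set
$$f(X)_i=V\sum_{j=1}^nP_{ij}x_j,\qquad P_{ij}=\frac{e^{\langle Ax_i,x_j\rangle}}{\sum_{l=1}^ne^{\langle Ax_i,x_l\rangle}}.$$
Masked self-attention $f^m$ is obtained by restricting both sums to indices at most $i$. In that case we set $P_{ij}=0$ for $j>i$.

**Definition 2.2 (Mean-field self-attention).** For a compactly supported probability measure $\mu$, let $F(\mu)$ be the pushforward of $\mu$ by
$$\Gamma_\mu(x)=\frac{\int e^{\langle Ax,y\rangle}Vy\,d\mu(y)}{\int e^{\langle Ax,y\rangle}\,d\mu(y)}.$$

We denote by $L_n(R)$ and $L_n^m(R)$ the Lipschitz constants of $f$ and $f^m$ on $B_R^n$ in Frobenius norm. We denote by $L^{W_p}(R)$ the Lipschitz constant of $F$ on probability measures supported in $B_R$, in the Wasserstein distance $W_p$. They are related by $L^{W_2}(R)=\sup_nL_n(R)$ (Lemma A.1).

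## 3 Matching Bounds on the Lipschitz Constant of Self-Attention

### 3.1 The Attention Received by a Token

Besides $\|A\|$ and $\|V\|$, two parameters govern the Lipschitz constant.

**Definition 3.1.** Let $\omega(q)=|q|\max\{|Vu|:u\in B,\ u\perp q\}$, and set
$$\Delta=\max_{x,y\in B}\langle Ax,y-x\rangle=\max_{x\in B}\big(|Ax|-\langle Ax,x\rangle\big),\qquad\tau=\max_{x\in B}\omega(Ax).$$

Thus $\Delta$ is the largest margin by which a token can prefer another token to itself. The parameter $\tau$ measures how much $V$ can separate two tokens that have the same score. We have (Appendix A.1)
$$\tfrac14\|A\|\le\Delta\le2\|A\|,\qquad\max\{s_1(A)s_2(V),\,s_2(A)s_1(V)\}\le\tau\le\|A\|\|V\|.\tag{2}$$

The following inequality is the source of all our length-independent bounds for unmasked attention.

**Lemma 3.2.** For all $x_1,\dots,x_n,y\in B_R$,
$$\sum_{i=1}^n\frac{e^{\langle Ax_i,y\rangle}}{\sum_{l=1}^ne^{\langle Ax_i,x_l\rangle}}\le e^{\Delta R^2}.$$
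In particular, each column of the unmasked attention matrix has sum at most $\min(n,e^{\Delta R^2})$.

*Proof.* Let $S$ be the sum, and write its $i$-th term as $S\pi_i$. Then $\pi$ is a positive probability vector. Let $\bar x=\sum_l\pi_lx_l$ and $\mathrm{Ent}=-\sum_l\pi_l\log\pi_l$. Concavity of the logarithm gives the Gibbs inequality
$$\log\sum_le^{\langle Ax_i,x_l\rangle}\ge\sum_l\pi_l\log\frac{e^{\langle Ax_i,x_l\rangle}}{\pi_l}=\langle Ax_i,\bar x\rangle+\mathrm{Ent}.$$
Therefore $\log S+\log\pi_i\le\langle Ax_i,y-\bar x\rangle-\mathrm{Ent}$. Average this inequality over $i$ with the weights $\pi_i$. The entropies cancel, leaving
$$\log S\le\langle A\bar x,y-\bar x\rangle\le\Delta R^2.\qquad\square$$

Equality holds when all the $x_i$ equal $x$ and the pair $(x/R,y/R)$ attains $\Delta$.

### 3.2 Lipschitz Bounds in Different Regimes

**General bound.** Our main result is the following (Appendices B.1 to B.3).

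**Theorem 3.3.** Let $A\in\mathbb R^{d\times d}$, $V\in\mathbb R^{k\times d}$, $R>0$ and $n\ge2$. Set $N=\min(n,e^{\Delta R^2})$ and
$$\Phi=\|V\|\|A\|R^2+\sqrt N\,\Big(\|V\|(1+\log N)+\tau R^2\Big).$$
Then
$$\frac{\Phi}{4400}\le L_n(R)\le4\Phi.$$

We have not optimized the two numerical constants. The next bound is more convenient for certification.

**Proposition 3.4.** With the same notation,
$$L_n(R)\le\|V\|\Big(\beta+\sqrt N+\beta\sqrt{\min(N,n/2)}\Big).$$

Since $\sqrt N\le\min(\sqrt n,e^\beta)$, this is at most each bound in (1).

Theorem 3.3 separates two behaviors for nonzero $A$ and $V$. Suppose that one of them has rank at least two, and let $\nu>0$ be the larger of their ratios $s_2/s_1$. By (2) and the two results above,
$$\frac{\nu}{4400}\,\|V\|(1+\beta)\sqrt N\le L_n(R)\le2\,\|V\|(1+\beta)\sqrt N.$$
The product of $1+\beta$ and $\sqrt n$ is therefore the true order up to $n=e^{\Delta R^2}$, where the growth in $n$ saturates. If instead $\tau=0$, as happens for $d=1$, the order before saturation is only $\|V\|(\beta+\sqrt n\log n)$.

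**Mean-field regime.** For unbounded lengths, we obtain the correct order in every Wasserstein distance (Appendix B.4).

**Theorem 3.5.** For all $R>0$ and $1\le p<\infty$,
$$\frac1{4400}\|V\|(1+\beta)e^{\Delta R^2/p}\le L^{W_p}(R)\le\|V\|(1+3\beta)e^{\Delta R^2/p}.$$

For $p=2$ we can identify the leading constant. Let $\mathcal M$ be the set of pairs $(x,y)\in B^2$ with $\langle Ax,y-x\rangle=\Delta$. Define
$$\kappa=\max\ \sqrt{ab}\;|Ax|\;\big|V(y-ay-bx-cz)\big|,$$
where the maximum is over $(x,y)\in\mathcal M$, $z\in B$, and $a,b,c\ge0$ with $a+b+c=1$. Varying $z$ shows that $\kappa>0$ when $A$ and $V$ are nonzero.

**Theorem 3.6.** If $A\ne0$ and $V\ne0$, then
$$L^{W_2}(R)\sim\kappa R^2e^{\Delta R^2/2}\qquad\text{as }R\to\infty.$$

The proof is in Appendix B.5. As examples, take $V=I_d$. For $A=-I_d$, the maximizing pairs are $x=-y$ with $|y|=1$, and $\kappa$ is attained at $(a,b)=(1/4,3/4)$. For $A=I_d$, they are $x=y/2$ with $|y|=1$, and $\kappa$ is attained at $z=-y$ and $(a,b)=(1/4,1/3)$. Hence
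$$L^{W_2}(R)\sim\frac{3\sqrt3}8R^2e^{R^2}\quad(A=-I_d),\qquad L^{W_2}(R)\sim\frac1{4\sqrt3}R^2e^{R^2/8}\quad(A=I_d).$$
In these two cases, the lower bound of Castin et al. had the right exponent. In general, real eigenvalues do not determine the exponent. A skew-symmetric matrix has no nonzero real eigenvalue, yet it has $\Delta=\|A\|$.

**Large radius regime.** Castin et al. report values of $\gamma R^2$ of order $10^2$ to $10^3$ in pretrained models, which makes the range $\log n\ll R^2$ especially relevant. Define
$$\sigma=\sup_{x\in B,\ Ax\ne0}\omega(Ax)\sqrt{1-\frac{\langle Ax,x\rangle_+^2}{|Ax|^2}},$$
with $\sigma=0$ if $A=0$. Scaling a maximizer of $\omega(Ax)$ by $1/\sqrt2$ shows that $\tau/2\le\sigma\le\tau$.

**Theorem 3.7.** For all $n\ge2$ and $R>0$,
$$L_n(R)\le\sigma R^2\sqrt{n/2}+\|V\|\Big(\beta+\sqrt n\,\big(2+\sqrt{\beta\log n}+\tfrac12\log n\big)\Big).$$
Moreover, if $A$ and $V$ are fixed, $n\to\infty$ and $(\log n)/R^2\to0$, then
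$$\frac{L_n(R)}{R^2\sqrt n}\longrightarrow\frac\sigma{\sqrt2}.$$

The proof is in Appendix B.6. For $A=-I_d$, $V=I_d$ and $d\ge2$, we have $\sigma=1$. The coefficient $1/\sqrt2$ of $\|V\|\beta\sqrt n$ in Proposition 3.4 is therefore optimal.

**Multi-head self-attention.** A layer with $H$ heads concatenates their outputs and applies a square matrix $W$ to each token. If $L^*$ is the largest Lipschitz constant of a head, the constant of the layer lies between $s_{\min}(W)L^*$ and $\sqrt H\,\|W\|L^*$. For invertible $W$, Theorem 3.3 thus determines it up to a factor depending only on $H$ and the condition number of $W$.

## 4 Bounds on the Lipschitz Constant of Masked Self-Attention

**General bound and large radius regime.** Before saturation, masking does not change the order of the Lipschitz constant.

**Theorem 4.1.** For every $n\ge2$, we have $L_n^m(R)\ge\Phi/4400$. If $n\le e^{\Delta R^2}$, then also $L_n^m(R)\le4\Phi$. Both assertions of Theorem 3.7 hold with $L_n^m$ in place of $L_n$.

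**Unbounded lengths.** With a mask, column sums are unbounded: for $A=0$, the first one is $\sum_{i\le n}1/i$. The exponential rate is nevertheless the same as without a mask.

**Theorem 4.2.** Let $r$ be the rank of $A$. For every $R>0$,
$$\sup_nL_n^m(R)\le\|V\|(2+5\beta)\min\Big\{e^\beta,\ \sqrt e\,(1+4\beta)^{r/2}e^{\Delta R^2/2}\Big\}.$$
If $V\ne0$, then $R^{-2}\log\sup_nL_n^m(R)\to\Delta/2$ as $R\to\infty$.

Both theorems are proved in Appendix C.

*Remark 4.3.* Lemma 4.2 and Theorem 4.4 of Castin et al. (2024) together state that the second bound in (1) also holds with a mask. That constant needs a correction. For $A=0$ and $n=2$, perturbing only the first token gives $L_2^m(R)\ge\sqrt{5/4}\,\|V\|$. We do not use their statement.

## Conclusion

The Lipschitz constant of an unmasked attention head on a ball is determined, up to a universal factor, by $n$, $R$ and the four numbers $\|A\|$, $\|V\|$, $\Delta$ and $\tau$. We leave open the exact leading constant when $\log n$ is comparable to $R^2$, and the exact polynomial prefactor for masked attention beyond saturation. Our upper bounds apply to tokens on a sphere or an ellipsoid inside $B_R$, whereas the lower bounds use the whole ball.

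## A Toolbox

### A.1 Scaling and Proof of (2)

Making the dependence on $A$ explicit, we have $f_A(RX)=Rf_{R^2A}(X)$, and likewise for $f^m$. The quantities $\Delta$, $\tau$ and $\sigma$ are positively homogeneous of degree one in $A$. We therefore replace $A$ by $R^2A$ and **assume $R=1$, so that $\beta=\|A\|$**, unless stated otherwise.

The upper bounds in (2) are immediate. If $u$ is a unit vector with $|Au|=\|A\|$, then $x=u/2$ gives $\Delta\ge\|A\|/2-\|A\|/4$.

For $\tau$, recall that a matrix restricted to a subspace of codimension at most one has norm at least $s_2$. This gives $\omega(Au)\ge s_1(A)s_2(V)$. Next, let $w$ be a top right singular vector of $V$. There is $x\in B$ orthogonal to $A^\top w$ with $|Ax|\ge s_2(A)$. Then $w\perp Ax$, so $\omega(Ax)\ge s_2(A)s_1(V)$.

### A.2 The Jacobian

Since $B^n$ is convex with nonempty interior, the Lipschitz constant of $f$ or $f^m$ for $\|\cdot\|_p$ is the maximum over $B^n$ of the corresponding operator norm of the Jacobian. Set
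$$q_i=Ax_i,\qquad m_i=\sum_jP_{ij}x_j,\qquad C_i=\sum_jP_{ij}(x_j-m_i)(x_j-m_i)^\top.$$
Then $\|C_i\|\le\operatorname{tr}C_i\le1$. With or without a mask, differentiation gives the Jacobian $J$ at $X$:
$$(J\varepsilon)_i=V\sum_jP_{ij}\varepsilon_j+V\sum_jP_{ij}(x_j-m_i)\langle q_i,\varepsilon_j\rangle+VC_iA\varepsilon_i.\tag{3}$$
We call these the value, key and query terms. In particular,
$$|(J\varepsilon)_i|\le\|V\|\Big(\beta|\varepsilon_i|+(1+2\beta)\sum_jP_{ij}|\varepsilon_j|\Big).\tag{4}$$

Suppose that $\varepsilon_j=\xi$ on a group of tokens located at $y$, and that $\varepsilon_j=0$ elsewhere. If token $i$ is outside the group and gives it total attention $a$, then
$$(J\varepsilon)_i=aV\big(\xi+\langle q_i,\xi\rangle(y-m_i)\big).\tag{5}$$

### A.3 From Sequences to Measures

**Lemma A.1.** Let $L_{n,p}$ be the Lipschitz constant of $f$ on $B_R^n$ for $\|\cdot\|_p$. Then $L^{W_p}(R)=\sup_nL_{n,p}$.

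*Proof.* Write $\mu_X=\frac1n\sum_i\delta_{x_i}$, so that $F(\mu_X)=\mu_{f(X)}$.

For the inequality $\ge$, we follow Castin et al. (2024, Lemma 3.2). Fix an interior point $X$. For $Y$ close enough to $X$, the point $f(X)_i$ is a nearest point to $f(Y)_i$ among the $f(X)_j$. Matching equal indices is then optimal, and
$$\|f(X)-f(Y)\|_p=n^{1/p}W_p(F(\mu_X),F(\mu_Y))\le L^{W_p}(R)\|X-Y\|_p.$$
This bounds the Jacobian in the interior, and hence bounds $L_{n,p}$.

For the converse we use two standard facts (see Santambrogio, 2015). Optimal transport between two $n$-point empirical measures is attained by a permutation, and $W_p$ metrizes weak convergence on compact sets. By the first fact, $F$ is $L_{n,p}$-Lipschitz on $n$-point empirical measures. Any $\mu$ on $B_R$ is a weak limit of such measures $\mu_n$. The maps $\Gamma_{\mu_n}$ converge pointwise to $\Gamma_\mu$ and are all $\|V\|\beta$-Lipschitz, so they converge uniformly on $B_R$. Thus $F(\mu_n)\to F(\mu)$, and the Lipschitz inequality passes to the limit. $\square$

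### A.4 A Covering Estimate

**Lemma A.2.** Let $r$ be the rank of $A$. The ball $B$ can be partitioned into at most $(1+4\beta)^r$ cells with the following property. If token $i$ attends to $t$ tokens of its own cell, itself included, then $P_{ii}\le e/t$. In particular, without a mask, $\sum_iP_{ii}\le e(1+4\beta)^r$.

*Proof.* The set $A^\top B$ lies in a ball of radius $\beta$ in dimension $r$. By comparison of volumes, a maximal $1/2$-separated subset has at most $(1+4\beta)^r$ points. Assign each $x\in B$ to a point of this subset nearest to $A^\top x$. If $x_i$ and $x_l$ are in the same cell, then
$$|\langle Ax_i,x_l-x_i\rangle|\le|A^\top(x_l-x_i)|\le1.$$
Hence $P_{il}\ge P_{ii}/e$ whenever $i$ attends to such an $l$. Summing over these $l$ gives $1\ge tP_{ii}/e$. $\square$

## B Proofs of Section 3

The lemmas of B.1 and B.2 hold with or without a mask. In B.2, $L$ denotes either $L_n(1)$ or $L_n^m(1)$.

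### B.1 Upper Bound on the Jacobian

Let $\mathrm{sd}_i(w)=\langle w,C_iw\rangle^{1/2}$ be the standard deviation of $j\mapsto\langle w,x_j\rangle$ under the law $(P_{ij})_j$. It is a seminorm in $w$, bounded by $|w|$. Let $\mathcal W=\{V^\top v:|v|\le1\}$, so that $|V\xi|=\max_{w\in\mathcal W}\langle w,\xi\rangle$.

**Lemma B.1.** Let $X\in B^n$, $M=\max_j\sum_iP_{ij}$ and $\rho=\max_i\max_{w\in\mathcal W}|q_i|\,\mathrm{sd}_i(w)$. Then
$$\|J\|\le\|V\|\beta+\|V\|\sqrt M+\rho\sqrt{\min(M,n/2)}.\tag{6}$$
Moreover, with $\ell=\frac12\log n+\sqrt2$,
$$\rho\le\min\Big\{\|V\|\beta,\ \ \tau+\|V\|\ell,\ \ \sigma+\|V\|\big(\sqrt{2\beta\log n}+\ell\big)\Big\}.\tag{7}$$

*Proof of (6).* Let $\|\varepsilon\|_2=1$ and $E_i=\sum_jP_{ij}|\varepsilon_j|^2$, so that $\sum_iE_i\le M$. The query term has Frobenius norm at most $\|V\|\beta$. By Jensen's inequality, the value term has Frobenius norm at most $\|V\|\sqrt M$.

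For the key term, fix $i$ and $w\in\mathcal W$, and put $v_j=P_{ij}\langle w,x_j-m_i\rangle$. Cauchy–Schwarz with the weights $P_{ij}$ gives
$$\Big|\sum_jv_j\langle q_i,\varepsilon_j\rangle\Big|\le\rho\sqrt{E_i}.$$
Also, $\sum_jv_j=0$ and $\sum_j|v_j|\le\mathrm{sd}_i(w)$. The positive and negative parts of $(v_j)$ therefore each have sum at most $\mathrm{sd}_i(w)/2$, so $\sum_jv_j^2\le\mathrm{sd}_i(w)^2/2$. Unweighted Cauchy–Schwarz now bounds the same expression by $\rho/\sqrt2$.

The $i$-th key term thus has squared norm at most $\rho^2\min(E_i,1/2)$. Summing over $i$ gives (6).

*Proof of (7).* The first bound is immediate. For the others, fix $i$ with $q=q_i\ne0$. Decompose $w\in\mathcal W$ as $\alpha\hat q+w_\perp$ with $w_\perp\perp q$. Then $|\alpha|\le\|V\|$ and $|q||w_\perp|\le\omega(q)$, and
$$|q|\,\mathrm{sd}_i(w)\le\|V\|\,\mathrm{sd}_i(q)+|q|\,\mathrm{sd}_i(w_\perp).$$

The score $\langle q,x_j\rangle$ differs from $\log P_{ij}$ by a constant. Hence $\mathrm{sd}_i(q)$ is the standard deviation of $T_j=-\log P_{ij}\ge0$. Reeb and Wolf (2015) give the sharp bound on this quantity, but the following argument suffices. The event $T>\log n+t$ has probability at most $e^{-t}$, so $\mathbb E(T-\log n)_+^2\le2$. Since
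$$|T-\tfrac12\log n|\le\tfrac12\log n+(T-\log n)_+,$$
we get $\mathrm{sd}_i(q)\le\ell$. Together with $|q|\,\mathrm{sd}_i(w_\perp)\le\omega(q)\le\tau$, this proves the second bound.

For the third bound, use $\langle w_\perp,x_j\rangle^2\le|w_\perp|^2(1-\langle\hat q,x_j\rangle^2)$ and Jensen's inequality to get
$$|q|^2\mathrm{sd}_i(w_\perp)^2\le\omega(q)^2\big(1-\langle\hat q,m_i\rangle^2\big).$$
We also have
$$\langle q,m_i-x_i\rangle=\sum_jP_{ij}\log P_{ij}-\log P_{ii}\ge-\log n.$$
With $\eta=(\log n)/|q|$, it follows that
$$\langle\hat q,m_i\rangle^2\ge(\langle\hat q,x_i\rangle-\eta)_+^2\ge\langle\hat q,x_i\rangle_+^2-2\eta.$$
Consequently,
$$|q|^2\mathrm{sd}_i(w_\perp)^2\le\sigma^2+2\eta\,\omega(q)^2\le\sigma^2+2\|V\|^2\beta\log n.$$
Taking square roots proves the third bound. $\square$

### B.2 Three Families of Inputs

Let $w$ be a unit top right singular vector of $V$, so that $|V\xi|\ge\|V\||\langle w,\xi\rangle|$ for every $\xi$. Taking $X=0$ and $\varepsilon_i=w$ for all $i$ gives $L\ge\|V\|$.

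**Lemma B.2 (A token at the origin).** For $n\ge2$, we have $L\ge\|V\|\beta/12$.

*Proof.* Choose a unit top right singular vector $w'$ of $A^\top$ with $\langle w,w'\rangle\ge0$. The unit vector $u=(w+w')/|w+w'|$ has inner product at least $1/\sqrt2$ with both $w$ and $w'$. Hence $|Vu||A^\top u|\ge\|V\|\beta/2$.

Take $x_j=(-1)^ju$ for $j<n$, and $x_n=0$. The last row of $P$ is uniform, so $C_n=v\,uu^\top$ with $v\ge(n-1)/n-1/n^2\ge1/4$. Perturb only the last token, by a unit vector aligned with $A^\top u$. Formula (3) gives
$$L\ge|(J\varepsilon)_n|\ge\|V\|\beta/8-\|V\|/2.$$
The claim follows because $\|V\|\le L$. $\square$

**Lemma B.3 (Three clusters).** For $n\ge2$ and $N=\min(n,e^\Delta)$,
$$L\ge\|V\|\sqrt N\,(20+\log N)/480.$$

*Proof.* For $N<12$, this follows from $L\ge\|V\|$. Assume $N\ge12$.

*The first two points.* Let $x^*\in B$ maximize $|Ax|-\langle Ax,x\rangle$, and let $y=Ax^*/|Ax^*|$. On $[0,1]$, the function
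$$t\mapsto t|Ax^*|-t^2\langle Ax^*,x^*\rangle$$
goes from $0$ to $\Delta$ and is maximal at $t=1$. Its derivative at $1$ is therefore nonnegative, which means $\langle y,x^*\rangle\le1/2$. Choose $t\in(0,1]$ at which the function equals $\log N$. Put $x=tx^*$, $q=Ax=|q|y$ and $h=1-\langle y,x\rangle$. Then
$$h\ge1/2,\qquad\langle q,y-x\rangle=|q|h=\log N.$$

*The third point.* Choose the sign of $w$ so that $\langle w,y-x\rangle\ge0$, and put $D=1+\langle w,y\rangle=|y+w|^2/2$. Then
$$\begin{aligned}2h=|y-x|^2+1-|x|^2&\le2|y+w|^2+2\big(|x+w|^2+1-|x|^2\big)\\&=4D+4(1+\langle w,x\rangle)\le8D.\end{aligned}$$
Define
$$z=y-\frac h{4D}(y+w),\qquad\xi=\frac{y+w}{\sqrt{2D}}.$$
The point $z$ lies on the segment from $y$ to $-w$, so $z\in B$. The vector $\xi$ has norm one, and
$$\langle y,y-z\rangle=\langle w,y-z\rangle=h/4,\qquad\langle y,\xi\rangle=\langle w,\xi\rangle=\sqrt{D/2}\ge1/4.$$

*The input.* Take $n_y=\lceil n/N\rceil$ copies of $y$, then $n_z=\lfloor n_yN^{1/4}\rfloor$ copies of $z$, then $n_x=n-n_y-n_z$ copies of $x$. We have $n_yN/2\le n\le n_yN$. Since $N\ge12$,
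$$n_x\ge n_y\big(N/2-1-N^{1/4}\big)\ge n_yN/4.$$

Fix a token $i$ in the last group, and divide its unnormalized attention weights by $n_ye^{\langle q,y\rangle}$. With or without a mask:

- the $y$ group has total weight $1$;
- the $z$ group has total weight $n_z/(n_yN^{1/4})\in[1/2,1]$;
- the $x$ group has total weight at most $n/(n_yN)\le1$.

Thus $i$ gives attention at least $1/3$ to the $y$ group and at least $1/5$ to the $z$ group. Since $\langle w,y-x\rangle\ge0$, we obtain $\langle w,y-m_i\rangle\ge h/20$.

Perturb each token of the $y$ group by $\xi$. By (5), for every $i$ in the last group,
$$|(J\varepsilon)_i|\ge\|V\|\cdot\frac13\cdot\frac14\Big(1+\frac{|q|h}{20}\Big)=\|V\|\,\frac{20+\log N}{240}.\tag{8}$$
Multiplying by $\sqrt{n_x/n_y}\ge\sqrt N/2$ proves the lemma. $\square$

**Lemma B.4 (Two tied keys).** Let $n\ge3$, $x\in B$ with $q=Ax\ne0$, and $t\in[0,1]$. Then
$$L\ge\frac{\sqrt{2(n-2)(1-t^2)}\;\omega(q)}{2+n\,e^{-|q|(t-\langle\hat q,x\rangle)}}.$$

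*Proof.* Choose $u\in B$ with $u\perp q$ and $|q||Vu|=\omega(q)$. Take
$$x_1=t\hat q+\sqrt{1-t^2}\,u,\qquad x_2=t\hat q-\sqrt{1-t^2}\,u,\qquad x_3=\dots=x_n=x.$$
For $i\ge3$, we have $P_{i1}=P_{i2}\ge1/(2+ne^{-|q|(t-\langle\hat q,x\rangle)})$. Let $\varepsilon_1=-\varepsilon_2=\hat q/\sqrt2$, and leave the other tokens fixed. In row $i\ge3$ of (3), the value and query terms vanish, and the contributions of $m_i$ cancel. Therefore
$$(J\varepsilon)_i=\sqrt{2(1-t^2)}\,P_{i1}|q|\,Vu.$$
Summing the squared norms over $i\ge3$ proves the claim. $\square$

### B.3 Proofs of Theorem 3.3 and Proposition 3.4

**Upper bounds.** Lemma 3.2 gives $M\le N$. Proposition 3.4 follows from (6) and the first bound in (7).

If $N=n$, the second bound in (7) gives $\rho\le\tau+\|V\|(\frac12\log N+\sqrt2)$. If $N=e^\Delta$, the first bound and (2) give $\rho\le4\|V\|\log N$. In both cases, (6) yields $L\le4\Phi$.

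**Lower bound.** Lemmas B.2 and B.3 give
$$\|V\|\beta\le12L,\qquad\|V\|\sqrt N(1+\log N)\le480L.$$
It suffices to prove $\tau\sqrt N\le3840L$, since $12+480+3840<4400$.

If $\tau\le8\|V\|\log N$, this follows from the second inequality. If $n=2$, it follows from the first, because $\tau\le\|V\|\beta$.

Suppose now that $n\ge3$ and $\tau>8\|V\|\log N$. Choose $x_0\in B$ with $\omega(Ax_0)=\tau$. Then $|Ax_0|>8\log N$. By (2), $\Delta>2\log N$, which forces $N=n$. Apply Lemma B.4 with $x=x_0/2$ and $t=3/4$. Here $\omega(q)=\tau/2$ and
$$|q|(t-\langle\hat q,x\rangle)\ge|Ax_0|/8>\log n.$$
Using $n-2\ge n/3$, we obtain
$$L\ge\frac13\sqrt{\frac{2n}3\cdot\frac7{16}}\;\frac\tau2\ge\frac{\tau\sqrt n}{12}.\qquad\square$$

### B.4 Proof of Theorem 3.5

By Lemma A.1, it suffices to estimate $\sup_nL_{n,p}$. Jensen's inequality and Lemma 3.2 give
$$\sum_i\Big(\sum_jP_{ij}|\varepsilon_j|\Big)^p\le e^\Delta\|\varepsilon\|_p^p.$$
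Together with (4), this proves the upper bound.

If $e^\Delta<12$, then $\beta\le4\Delta<10$ and $(1+\beta)e^{\Delta/p}\le132$. The lower bound then follows from $L_{1,p}=\|V\|$. Otherwise, use the input of Lemma B.3 with $n\ge e^\Delta$. By (8) and (2),
$$L_{n,p}\ge\|V\|\Big(\frac{e^\Delta}4\Big)^{1/p}\frac{20+\Delta}{240}\ge\frac{\|V\|(1+\beta)e^{\Delta/p}}{3840}.\qquad\square$$

### B.5 Proof of Theorem 3.6

In this subsection $A$ is fixed, $\lambda=R^2$ and $\beta=\lambda\|A\|$. After scaling, the tokens lie in $B$ and $q_i=\lambda Ax_i$. Write $g(x,y)=\langle Ax,y-x\rangle$, whose maximum on $B^2$ is $\Delta>0$. By Lemma A.1, we must estimate the supremum of $\|J\|$ over $n$ and $X$.

**Step 1: the maximizers.** If $(x,y)\in\mathcal M$, then $Ax\ne0$ and $y=Ax/|Ax|$. In particular, $x$ determines $y$.

Let $\mathcal M_y=\{x:(x,y)\in\mathcal M\}$. This compact set does not contain $y$, because $g(y,y)=0$. We claim that it is convex and that $|Ax|$ is constant on it.

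Along a segment $(x_t)$ joining two points of $\mathcal M_y$, we have $Ax_t=\alpha(t)y$ with $\alpha$ affine and positive. Hence
$$g(x_t,y)=\alpha(t)\big(1-\langle y,x_t\rangle\big)$$
is a product of two positive affine functions, and is log-concave. It equals $\Delta$ at both ends and never exceeds $\Delta$, so it is constant. Both affine factors must then be constant, which proves the claim.

**Step 2: nearly maximizing pairs.** For $\delta>0$, set
$$I_j=\{i:g(x_i,x_j)\ge\Delta-\delta\},\qquad S_i=\{j:i\in I_j\},$$
$$a_i=\sum_{l\in S_i}P_{il},\qquad b_{ij}=\sum_{l\in I_j}P_{il}.$$
We claim that for every $\eta>0$ there is $\delta>0$, independent of $\lambda$, $n$ and $X$, such that
$$\sqrt{a_ib_{ij}}\;|Ax_i|\,|V(x_j-m_i)|\le\kappa+\eta\qquad\text{whenever }i\in I_j.\tag{9}$$

Otherwise, take a sequence of counterexamples with $\delta\to0$. Along a subsequence, $(x_i,x_j,a_i,b_{ij},m_i)$ converges to some $(x,y,a,b,m)$ with $(x,y)\in\mathcal M$.

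Every limit point $y'$ of tokens indexed by $S_i$ satisfies $(x,y')\in\mathcal M$, so $y'=y$. Every limit point of tokens indexed by $I_j$ belongs to $\mathcal M_y$. By compactness, these two groups approach $y$ and $\mathcal M_y$ uniformly. In particular, $S_i$ and $I_j$ are eventually disjoint.

Split the average $m_i$ over $S_i$, $I_j$ and the remaining indices, and pass to a further subsequence. Since $\mathcal M_y$ is convex, we obtain
$$m=ay+bx'+(1-a-b)z,\qquad x'\in\mathcal M_y,\quad z\in B,\quad a+b\le1.$$
Step 1 gives $|Ax'|=|Ax|$. The left side of (9) thus converges to a number at most $\kappa$, a contradiction.

**Step 3: upper bound.** Fix $\eta$ and $\delta$ as in (9), and let $\|\varepsilon\|_2=1$. Split the $i$-th key term as $U_i+U_i'$, according to whether $j\in S_i$ or $j\notin S_i$. For $j\in S_i$, we have $b_{ij}\ge P_{ii}>0$. Cauchy–Schwarz and (9) give
$$|U_i|^2\le\lambda^2a_i\sum_{j\in S_i}P_{ij}|Ax_i|^2|V(x_j-m_i)|^2|\varepsilon_j|^2\le\lambda^2(\kappa+\eta)^2\sum_{j\in S_i}\frac{P_{ij}}{b_{ij}}|\varepsilon_j|^2.$$
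Apply Lemma 3.2 to the subfamily $(x_l)_{l\in I_j}$, the point $x_j$ and the matrix $\lambda A$:
$$\sum_{i\in I_j}\frac{P_{ij}}{b_{ij}}=\sum_{i\in I_j}\frac{e^{\lambda\langle Ax_i,x_j\rangle}}{\sum_{l\in I_j}e^{\lambda\langle Ax_i,x_l\rangle}}\le e^{\lambda\Delta}.$$
Consequently, $\|U\|_2\le(\kappa+\eta)\lambda e^{\lambda\Delta/2}$.

For the remaining pairs, use $P_{ij}=P_{ii}e^{\lambda g(x_i,x_j)}$. Lemma A.2 gives
$$\sum_{i\notin I_j}P_{ij}\le e(1+4\beta)^de^{\lambda(\Delta-\delta)}.$$
Since $|U_i'|^2\le4\|V\|^2\beta^2\sum_{j\notin S_i}P_{ij}|\varepsilon_j|^2$, it follows that $\|U'\|_2=o(e^{\lambda\Delta/2})$ as $\lambda\to\infty$, uniformly in $n$, $X$ and $\varepsilon$.

The value and query terms contribute at most $\|V\|(e^{\lambda\Delta/2}+\beta)$. As $\eta$ is arbitrary,
$$\limsup_{R\to\infty}\frac{L^{W_2}(R)}{\lambda e^{\lambda\Delta/2}}\le\kappa.$$

**Step 4: lower bound.** Let $x,y,z,a,b,c$ attain $\kappa$. Then $a,b>0$. Fix $\lambda$, and take groups of $n_y$, $n_x$ and $n_z$ copies of $y$, $x$ and $z$. Let $n\to\infty$, with group sizes asymptotically proportional to
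$$ae^{-\lambda\langle Ax,y\rangle},\qquad be^{-\lambda\langle Ax,x\rangle},\qquad ce^{-\lambda\langle Ax,z\rangle}.$$
The attention given to these groups by a token at $x$ tends to $(a,b,c)$, and $n_x/n_y\to(b/a)e^{\lambda\Delta}$. Perturb the $y$ group by the unit vector $\xi=y$. Formula (5) yields
$$L^{W_2}(R)\ge\sqrt{ab}\,e^{\lambda\Delta/2}\Big(\lambda|Ax||V(y-ay-bx-cz)|-\|V\|\Big)\ge(\kappa\lambda-\|V\|)e^{\lambda\Delta/2}.\qquad\square$$

### B.6 Proof of Theorem 3.7

The inequality follows from (6), the bound $M\le n$, and the third bound in (7). In the stated limit, it gives $\limsup L_n(R)/(R^2\sqrt n)\le\sigma/\sqrt2$.

For the converse, keep $A$ fixed and assume $\sigma>0$. Take $x\in B$ with $Ax\ne0$ and $t_0=\langle Ax,x\rangle_+/|Ax|<1$, and fix $t\in(t_0,1)$. Apply Lemma B.4 to the matrix $R^2A$. Since $\log n=o(R^2)$, the denominator tends to $2$. Hence
$$\liminf\frac{L_n(R)}{R^2\sqrt n}\ge\frac{\omega(Ax)\sqrt{1-t^2}}{\sqrt2}.$$
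Let $t$ decrease to $t_0$, and take the supremum over $x$. $\square$

## C Proofs of Section 4

### C.1 Proof of Theorem 4.1

Lemmas B.1 to B.4 hold with a mask. The lower bound in B.3 and the whole of B.6 use only these lemmas, (2), and the trivial inequality $M\le n$. The upper bound in B.3 needs $M\le N$, which is again trivial when $N=n$. $\square$

### C.2 Proof of Theorem 4.2

We use Hardy's inequality (Hardy et al., 1952, Theorem 327). If $u\ge0$ on $(0,\infty)$ and $\bar u(s)=s^{-1}\int_0^su$, then $\int_0^\infty\bar u^2\le4\int_0^\infty u^2$.

**Lemma C.1.** Let $\Pi$ be a finite nonnegative matrix whose rows sum to one. Suppose that $\Pi_{tj}\le G/t$ for all rows $t=1,2,\dots$ and all columns $j$. Then $\|\Pi\|\le2\sqrt G$.

*Proof.* It suffices to consider nonnegative vectors $v$. Reorder the columns so that $v_1\ge v_2\ge\cdots$. Let $u$ equal $v_j$ on $(j-1,j]$, and zero beyond the last index.

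We can write $(\Pi v)_t=\int\phi u$, where $0\le\phi\le G/t$ and $\int\phi=1$. Since $u$ is nonincreasing, such an integral is largest when $\phi=G/t$ on $(0,t/G)$. Thus $(\Pi v)_t\le\bar u(t/G)$. The function $\bar u$ is also nonincreasing, so
$$|\Pi v|^2\le\sum_{t\ge1}\bar u(t/G)^2\le G\int_0^\infty\bar u^2\le4G|v|^2.\qquad\square$$

For masked attention, $P_{ij}\le e^{2\beta}/i$. Lemma C.1 therefore gives $\|P\|\le2e^\beta$.

For the second estimate, group the rows of $P$ according to the cells of Lemma A.2. If $x_i$ is the $t$-th token of its cell, then
$$P_{ij}\le P_{ii}e^\Delta\le e^{1+\Delta}/t.$$
By Lemma C.1, each group of rows has squared operator norm at most $4e^{1+\Delta}$. Summing over the groups gives
$$\|P\|^2\le4e(1+4\beta)^re^\Delta.$$

By (4), $\|J\|\le\|V\|(\beta+(1+2\beta)\|P\|)$. Both quantities in the minimum of Theorem 4.2 are at least one, so the stated upper bound follows.

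Finally, return to general $R$. Theorem 4.1 with $n\ge\max(2,e^{\Delta R^2})$ gives
$$\sup_nL_n^m(R)\ge\|V\|e^{\Delta R^2/2}/4400.$$
Together with the upper bound, this proves the limit. $\square$
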